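# Posterior Contraction in Every Norm for Neuronized Priors in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Liu (2022) stated $l_1$ and $l_2$ posterior contraction rates for neuronized priors. Under weaker design conditions and without a minimum signal strength, we determine the rate of the ReLU prior in every norm, up to constant factors in the radius and the sparsity level. For Gaussian designs whose precision matrix has bounded absolute row sums, both ReLU and horseshoe-type priors attain the optimal $l_\infty$ rate $\sqrt{\log p/n}$ for $s$-sparse coefficients once $n\ge Cs\log p$. Earlier $l_\infty$ results for posteriors require nearly uncorrelated covariates and $n\ge Cs^2\log p$. For general sub-Gaussian designs, we show that the critical sparsity is instead $n^{2/3}$, up to a logarithmic factor. We also find the sharp exponent in the signal size tolerated by the hyper-prior on the bias parameter. This shows that the original theorem needs an additional condition.

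## 1 Introduction

Suppose that we observe
$$y=X\theta_0+\epsilon,\qquad \epsilon\sim N(0,I_n),$$
where $X$ has columns $X_1,\dots,X_p$ and $\theta_0$ has at most $s$ nonzero entries, $1\le s\le p$. The error variance is known and scaled to one. Shin and Liu (2022) introduced the following family of priors.

**Definition 1.1 (Neuronized prior).** Given an activation function $T$, a bias $\alpha_0$ and a scale $\tau_w$, let $\theta_j=T(\alpha_j-\alpha_0)w_j$, where the variables $\alpha_j\sim N(0,1)$ and $w_j\sim N(0,\tau_w^2)$ are mutually independent.

Their Theorem 5.1 asserts, for the ReLU activation, posterior contraction at the rates $s\sqrt{\log p/n}$ in $l_1$ and $\sqrt{s\log p/n}$ in $l_2$. Their Theorem 5.2 treats exponential activations. Both assume (A1) $s^2\log p=o(n)$; (A2) column norms of order $\sqrt n$; (A3) a lower bound on sparse eigenvalues of order $s\log n$; and (A4) nonzero coefficients that are bounded and much larger than $\sqrt{s\log p/n}$. For other priors, $l_1$ and $l_2$ contraction is well understood (Castillo et al., 2015; Gao et al., 2020; Song and Liang, 2023).

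Less is known about other norms, including the $l_\infty$ norm, which governs variable selection. The closest results are those of Castillo et al. (2015, Theorem 2) and Gao et al. (2020, Section 6). Both require all correlations between columns to be at most a constant times $1/s$. This forces $n\ge Cs^2\log p$ for independent Gaussian covariates, and it excludes autoregressive correlation at every sample size (Castillo et al., 2015, Example 8). Among point estimators, Chen et al. (2026) attain the optimal $l_\infty$ rate for independent Gaussian covariates with $n$ of order $s\log p$, using a multi-stage procedure with sample splitting.

We prove the following results for the ordinary posterior.

- *Every norm.* For any fixed design satisfying (A2) and (A3), one modulus of the Gram matrix bounds the worst-case rate of the ReLU posterior from above and below, in any norm.
- *Random designs.* For Gaussian or independent covariates, the population covariance can replace the Gram matrix once $n\ge Cs\log p$. For general sub-Gaussian covariates this holds up to $s=(n/\log p)^{2/3}$, and it can fail when $s\gg n^{2/3}$.
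- *A sharp condition on the hyper-prior.* With a fixed bias, the signals may be arbitrarily large. With the Beta$(1,p^u)$ hyper-prior they may not, and we find the critical exponent. In particular, Theorem 5.1 of Shin and Liu fails as stated when $1<u<5/4$.

Section 2 specifies the priors and conditions. Sections 3 and 4 treat fixed and random designs, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Priors and Regularity Conditions

Limits are taken as $p\to\infty$. We write
$$\ell=\log p,\qquad \delta=\sqrt{\ell/n},\qquad \mu=\delta/\tau_w,\qquad \widehat\Sigma=X^\top X/n,\qquad h=\theta-\theta_0 .$$
The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Fix $u>1$ and $c_0\ge4$. We study three priors.

**(N1)** $T(t)=\max\{0,t\}$, $\ p^{-c_0}\le\mu\le c_0\ell$, and $\Phi(-\alpha_0)=p^{-u}$.

**(N2)** $T$ and $\mu$ are as in (N1), and $\Phi(-\alpha_0)\sim\mathrm{Beta}(1,p^u)$.

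**(N3)** $T(t)=\exp\{\lambda_1\mathrm{sign}(t)t^2+\lambda_2t+\lambda_3\}$, or the same function without $\mathrm{sign}(t)$, for fixed $\lambda_i$ with $0<\lambda_1\le1/2$. Also, $\alpha_0=0$ and $p^u/s\le\mu\le p^{c_0}$.

Class (N2) contains every prior in Theorem 5.1 of Shin and Liu. Class (N3) contains their horseshoe and Cauchy activations and the case $r=2$ of their Theorem 5.2. For $r>2$ it contains their activation, but not their whole range of $\tau_w$.

Under (N1) and (N3), let $\Theta$ be the set of all $s$-sparse vectors. Under (N2), fix $0<v<u-1$ and let $\Theta$ consist of the $s$-sparse vectors with
$$\frac1s\sum_j\big(|\theta_{0,j}|/\tau_w\big)^{1/2}\le p^{v}.\tag{1}$$
We say that the posterior *concentrates* on a set if the expected posterior probability of its complement tends to zero. Unless $\theta_0$ is specified, the convergence is uniform over $\theta_0\in\Theta$.

**Regularity conditions:** Fix $\kappa\in(0,1]$ and $K\ge1$. The integer $L$ and the constant $C_*$ are chosen in the theorems.

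**(D1)** Fixed design: $\max_j\widehat\Sigma_{jj}\le1/\kappa$, and $b^\top\widehat\Sigma b\ge\kappa\|b\|_2^2$ whenever $\|b\|_0\le Ls$.

**(D2)** Random design: $n\ge C_*s\ell$, and the rows of $X$ are independent copies of a centered vector $x$, independent of $\epsilon$. The covariance $\Sigma$ of $x$ has unit diagonal, and $b^\top\Sigma b\ge2\kappa\|b\|_2^2$ whenever $\|b\|_0\le Ls$. For all $b$, $\mathbb Ee^{b^\top x}\le e^{K^2b^\top\Sigma b/2}$.

**(D3)** Independent residuals: for each $j$, $x_j$ is independent of $x-x_j\Sigma e_j$.

Conditions (A2) and (A3) imply (D1) for large $n$. Condition (D3) holds for every Gaussian vector and every vector with independent coordinates.

## 3 Posterior Contraction under Fixed Designs

### 3.1 Rates in an arbitrary norm

For a norm $\mathcal N$ on $\mathbb R^p$ and a matrix $G$, define
$$\omega_{\mathcal N}(G,k)=\sup\{\mathcal N(b):\ \|b\|_0\le k,\ \|Gb\|_\infty\le1\}.$$
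This is a sparse analogue of the inverse cone invertibility factors of Ye and Zhang (2010) and the inverse sensitivities of Gautier and Tsybakov (2011).

**Theorem 3.1.** *Consider any of (N1)–(N3). There are constants $M$ and $L\ge M+2$, depending only on $\kappa$, $v$ and the constants in the prior, such that under (D1) the posterior concentrates on*
$$\|\widehat\Sigma h\|_\infty\le M\delta,\qquad\|h\|_1\le Ms\delta,\qquad\|h\|_2\le M\sqrt s\,\delta .\tag{2}$$
*Under (N1) or (N2) it also concentrates on $\|h\|_0\le Ms$. It therefore concentrates on a set where, for all norms simultaneously,*
$$\mathcal N(h)\le M\delta\,\omega_{\mathcal N}(\widehat\Sigma,Ms).$$

**Theorem 3.2.** *Assume (D1) and either (N1) or (N2). There is a constant $c>0$ such that, for large $p$, all $s$-sparse $\theta_0$ with $\|\widehat\Sigma\theta_0\|_\infty\le c\delta$ belong to $\Theta$, and uniformly over them the posterior concentrates on $\{\theta=0\}$. Hence, for every norm, there is $\theta_0\in\Theta$ at which the posterior concentrates on*
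$$\mathcal N(h)=c\,\delta\,\omega_{\mathcal N}(\widehat\Sigma,s).$$

The last two bounds in (2) are the rates of Shin and Liu, now without (A1) or a minimum signal strength. The first bound holds because a posterior draw satisfies, with high probability, the constraint of the Dantzig selector (Candès and Tao, 2007).

Let $\|G\|_{\infty\to\infty}$ be the largest absolute row sum of $G$. By (2), all three priors attain the $l_\infty$ rate $\delta$ whenever $\|\widehat\Sigma^{-1}\|_{\infty\to\infty}$ is bounded. An example is $\widehat\Sigma_{jk}=0.7^{|j-k|}$, the correlation pattern in the simulations of Shin and Liu. They also attain it when the off-diagonal entries of $\widehat\Sigma$ are $O(1/s)$, which is the previously studied case.

Some further condition on the design is needed for this rate. Let $G$ be the identity except for $G_{1j}=G_{j1}=1/(2\sqrt{s-1})$, $2\le j\le s$. Its eigenvalues lie in $[1/2,3/2]$. Taking $b_1=\frac23\sqrt{s-1}$ and $b_2=\dots=b_s=-\frac43$ shows that $\omega_\infty(G,s)\ge\frac23\sqrt{s-1}$. When $\widehat\Sigma=G$, the worst-case $l_\infty$ rate of the ReLU posterior is therefore exactly $\sqrt s\,\delta$.

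### 3.2 A sharp condition on the hyper-prior

The restriction $v<u-1$ in (1) cannot be relaxed to any exponent above $u-1$.

**Theorem 3.3.** *Consider (N2) with $p=n$, $X=\sqrt n\,I$ and $\tau_w=n^{-1/2}$. Let $\theta_0=\tau_wp^{2v}e_1$ with $v>u-1$. Then, for some $\beta>0$, the posterior concentrates on $\|h\|_2^2\ge p^{\beta/2}/n$.*

For $1<u<5/4$ we may take $v=1/4$, so that $\theta_0=e_1$. All assumptions of Theorem 5.1 of Shin and Liu then hold, but both of its rates fail by a power of $n$. Conversely, (A4) and their range of $\tau_w$ bound the left side of (1) by $C(n\ell)^{1/4}$. For $p\ge n$ and $u>5/4$, their conclusion thus follows from Theorem 3.1.

The failure occurs because $\alpha_0$ controls the shape of the slab as well as the inclusion probability. One large coefficient pulls $\alpha_0$ down, which activates many null coordinates. The reduction to a Laplace slab in the original proof omits this dependence. Fixing the bias as in (N1) removes the problem and needs no knowledge of $s$.

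## 4 Posterior Contraction under Random Designs

For a random design, we want $\Sigma$ in place of $\widehat\Sigma$ in (2). Bounding $\widehat\Sigma-\Sigma$ entrywise costs an additional $s\delta^2$, which is $O(\delta)$ only if $s^2\log p=O(n)$. The next theorem reduces this cost. Expectations are now over both $X$ and $\epsilon$.

**Theorem 4.1.** *Consider any of (N1)–(N3), and assume (D2) with $L$ as in Theorem 3.1 and $C_*$ sufficiently large. The conclusions of Theorem 3.1 hold. Moreover, for a constant $M'$:*

*(a) The posterior concentrates on $\|\Sigma h\|_\infty\le M'\{\delta+(s\delta^2)^{3/2}\}$.*

*(b) If (D3) holds, it concentrates on $\|\Sigma h\|_\infty\le M'\delta$.*

*(c) Under (N1) or (N2), Theorem 3.2 holds with $\Sigma$ and $c/2$ in place of $\widehat\Sigma$ and $c$.*

Under (D3), the worst-case radius of the ReLU posterior in any norm thus lies between constant multiples of $\delta\,\omega_{\mathcal N}(\Sigma,s)$ and $\delta\,\omega_{\mathcal N}(\Sigma,Ms)$. Interpolating between $l_1$ and $l_\infty$ gives the following result.

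**Corollary 4.2.** *In Theorem 4.1, let $\|\Sigma^{-1}\|_{\infty\to\infty}$ be bounded, and assume either (D3) or $s\le(n/\log p)^{2/3}$. Then, for a constant $M''$, the posterior concentrates on*
$$\|\theta-\theta_0\|_q\le M''s^{1/q}\sqrt{\log p/n}\quad\text{for all }1\le q\le\infty .$$

For $q=\infty$ this is the minimax rate (Ye and Zhang, 2010). Every coefficient larger than $M''\delta$ in magnitude receives the correct sign, however small the other coefficients are. Without (D3), the exponent $2/3$ is sharp.

**Theorem 4.3.** *Let $p=n$, $s/n^{2/3}\to\infty$ and $s\ell/n\to0$, and consider (N1) with $\tau_w=p/\sqrt n$. There are a design satisfying (D2) with $\Sigma=I$ and $K^2=2$, an $s$-sparse $\theta_0$, and a constant $c'>0$ such that the posterior concentrates on*
$$\|h\|_\infty\ge c'(s\delta^2)^{3/2}/\ell=c'(s^{3/2}/n)\,\delta .$$

The proof of Theorem 4.1 removes one observation in part (a) and one covariate in part (b). Such leave-one-out arguments were used for point estimators by El Karoui et al. (2013) and Javanmard and Montanari (2018), and for posteriors with $p$ proportional to $n$ by Sáenz and Sur (2026). Our two lemmas hold for an arbitrary prior that does not depend on the data. Theorem 4.3 exploits the bias of least squares in a misspecified model of growing dimension (Mammen, 1993; Chang et al., 2023). Here the misspecification comes from weak signals that the posterior omits.

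## 5 Discussion

The worst-case error of the ReLU posterior is governed by sparse vectors whose fitted values are nearly uncorrelated with every covariate. We have not closed the gap between $\omega_{\mathcal N}(\cdot,s)$ and $\omega_{\mathcal N}(\cdot,Ms)$ for arbitrary matrices, or the factor $\log p$ between Theorems 4.1(a) and 4.3. The boundary case $v=u-1$ and the case of unknown error variance are also left open.

# Supplementary Materials

## A Proofs of Main Results

Throughout, $p$ is large, and $C$ and $c_1$ are positive constants that may change between occurrences. We fix $\rho\in(1/u,1)$ and write $\Lambda(h)=\exp\{\epsilon^\top Xh-\|Xh\|_2^2/2\}$ for the likelihood ratio.

### A.1 Properties of the priors

Let $\zeta(a)=-\log\Phi(a)$, a decreasing function. It satisfies
$$\Phi(-a)\le\zeta(a)\le2\Phi(-a)\le e^{-a^2/2}\ \ (a\ge0),\qquad \zeta(a)\ge\log2+a^2/2\ge|a|\ \ (a\le0).$$
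Let $H$ be the prior law of $\alpha_0$. Under (N2), $p^u\zeta(\alpha_0)$ is standard exponential. For the ReLU priors, set $\gamma=(u-1-v)/2$, with $v=0$ under (N1), and
$$\mathcal I=\{a:\ p^{-u-1}\le\zeta(a)\le sp^{-1-\gamma}\}\subset(0,C\sqrt\ell\,].$$
Under (N3), set $\mathcal I=\{0\}$. Then $H(\mathcal I)=1$ under (N1) and (N3).

Define $\psi(0)=0$ and $\psi(x)=\ell+\log x+\mu'(x-1)$ for $x\ge1$. For the ReLU priors take $\mu'=\mu/(4c_0)$ and $\psi(x)=\ell(1+x)/2$ on $(0,1]$. Under (N3) take $\mu'=0$ and $\psi(x)=\ell x$ on $(0,1]$. In each case $\psi$ is concave and nondecreasing, $\psi(x)/x$ is nonincreasing, and
$$\ell\min\{x,1\}\le\psi(x)\le\ell\max\{x,1\}.$$
For the ReLU priors, the bounds on $\mu$ also give
$$\psi(x)\le(1+c_0)\ell+2\mu x\ \ (x\ge0),\qquad\mu x\le4c_0\psi(x)\ \ (x\ge1).\tag{3}$$
Write $\psi_\delta(z)=\psi(|z|/\delta)$. Given $\alpha_0=a$, let $\pi_a$ be the law of $\theta_j$, and let $g_a$ be the density of the continuous part of the law of $\theta_j/\delta$.

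**Lemma A.1.** *There is a constant $A\ge4$ such that, for $a\in\mathcal I$,*
$$g_a(x)\ge e^{-A\psi(x)}\ \ (x\ge1),\qquad R_a:=\int e^{\psi_\delta/A}\,d\pi_a\le e^{s/p}.$$
*For the ReLU priors, $\log R_a\le p^\gamma\zeta(a)$ for every real $a$.*

*Proof.* Each claim is preserved when $A$ increases. For ReLU,
$$g_a(x)=\int_0^\infty(\mu/t)\,\phi(\mu x/t)\,\phi(t+a)\,dt .$$
Restricting to $1\le t/\sqrt{1+\mu x}\le2$ gives
$$g_a(x)\ge c_1\mu\exp\{-\mu x/2-4(1+\mu x)-a^2\},$$
which is at least $e^{-C\psi(x)}$ by (3).

Next let $t=(\alpha_j-a)_+$. By (3) and the bound $\mathbb Ee^{\lambda|w_j|/\tau_w}\le2e^{\lambda^2/2}$,
$$R_a\le1+2p^{(1+c_0)/A}\,\mathbb E[e^{t^2/8};\,t>0].$$
If $a\ge0$, the law of $t$ given $t>0$ is stochastically smaller than the half-normal law, so the expectation is at most $2\Phi(-a)$. If $a<0$, it is at most $\sqrt2e^{a^2/4}$. In both cases $\log R_a\le5p^{(1+c_0)/A}\zeta(a)$, which is at most $p^\gamma\zeta(a)$ for large $A$. On $\mathcal I$ this is at most $s/p$.

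Under (N3), $\mu\to\infty$. The largest solution $t_x$ of $T(t)=\mu x$ satisfies $1\le t_x^2\le C\psi(x)$. For $\alpha_j\in[t_x,t_x+1]$, the scale $T(\alpha_j)/\mu$ lies in $[x,xe^{Ct_x}]$. Hence
$$g_0(x)\ge x^{-1}e^{-Ct_x}\phi(1)\phi(t_x+1)\ge e^{-C\psi(x)}.$$
If $1/A<\min\{\rho,u\rho-1\}$, then $e^{\psi(x)/A}-1\le p^{1/A}x^\rho$ for all $x\ge0$. Since $\rho\lambda_1<1/2$, we have $\mathbb ET(\alpha_j)^\rho<\infty$. Thus $R_0\le1+Cp^{1/A}\mu^{-\rho}\le1+s/p$. ∎

Define
$$q_a(z)=\pi_a([z-\delta/p,\,z+\delta/p]),\qquad J_a(z)=\int e^{-12A\psi_\delta(t-z)}\,\pi_a(dt).$$

**Lemma A.2.** *For $a\in\mathcal I$, we have $0\le-(\log g_a)'(x)\le3A\psi(x)/x$ for $x\ge1$, and $J_a(z)\le p^{7A}q_a(z)$ for all $z$.*

*Proof.* Rescale so that $\delta=1$, and drop the subscript $a$. As a Gaussian scale mixture, $g$ is even and decreasing on $(0,\infty)$, and $G=-\log g$ is concave as a function of $x^2$. For $x\ge1$, we have $g(x/2)\le1/x\le1$. Therefore
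$$\frac{G'(x)}{2x}\le\frac{G(x)-G(x/2)}{3x^2/4}\le\frac{4A\psi(x)}{3x^2},$$
which proves the first claim.

We next show that $q(x)\le e^{5A\psi(d)}q(z)$, where $d=\max\{1,|x-z|\}$. If $|x|\le2d$, then $q(z)\ge g(4d)/p\ge e^{-5A\psi(d)}$, while $q(x)\le1$. If $|x|>2d$, every $t$ within $1/p$ of $x$ has $|t|\ge d$, so
$$G(t+z-x)-G(t)\le G(|t|+d)-G(|t|)\le3A\psi(d).$$
Integrating over such $t$ gives the inequality in this case too.

Cover the line by the intervals of half-width $1/p$ centered at $z+2k/p$, $k\in\mathbb Z$. On the $k$th interval, $|t-z|\ge|k|/p$, and at its center, $\psi(d)\le\ell+2\psi(|k|/p)$. Hence
$$J(z)\le p^{5A}q(z)\sum_ke^{-2\psi(|k|/p)}\le p^{5A}q(z)\sum_k\min\{1,p^2/k^2\}\le p^{7A}q(z).\qquad∎$$

### A.2 Proof of Theorem 3.1

We use the transfer principle of Oliveira (2016). If a symmetric matrix $G$ has a nonnegative quadratic form on $k$-sparse vectors, $k\ge2$, then
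$$h^\top Gh\ge-\max_jG_{jj}\,\|h\|_1^2/(k-1)\quad\text{for all }h.\tag{4}$$
To see this, average $k$ independent vectors that equal $\|h\|_1\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$, and take the expectation of the quadratic form.

Let $S$ be a set of size $s$ containing the support of $\theta_0$. Put
$$Q(a)=\prod_{j\in S}q_a(\theta_{0,j}),\qquad \bar Q=\int_{\mathcal I}Q\,dH,\qquad Z(a)=\int\Lambda\,d\pi_a^{\otimes p}.$$
The event $\mathcal E=\{\|X^\top\epsilon\|_\infty\le2n\delta/\kappa\}$ has probability at least $1-2/p$.

*Step 1: the denominator.* Let $a\in\mathcal I$. Lemma A.1 and Jensen's inequality give
$$\int\min\{|t|/\delta,1\}\,\pi_a(dt)\le As/(p\ell)\le s/(2p).$$
Consider the event that $|h_j|\le\delta/p$ on $S$ and $|h_j|\le\delta$ off $S$. Its prior probability is at least $e^{-s}Q(a)$. Given this event, $\|h_S\|_1\le\delta$, the coordinates are independent, and those off $S$ are centered with variance at most $s\delta^2/p$. On $\mathcal E$, the conditional prior mean of $\log\Lambda$ is therefore at least $-3s\ell/\kappa$. By Jensen's inequality, on $\mathcal E$,
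$$\int Z\,dH\ge p^{-4s/\kappa}\,\bar Q.\tag{5}$$

*Step 2: the numerator.* As in Castillo et al. (2015), we bound the posterior ratio directly. The comparison of $\psi$ with the $l_1$ norm is in the spirit of Gribonval and Nielsen (2007). Set $A_1=8A+4/\kappa+1$, $A_2=A(12A+A_1)$, and
$$\Psi_1=\sum_{j\in S}\psi_\delta(h_j),\qquad\Psi_2=\sum_{j\notin S}\psi_\delta(h_j),\qquad F(h)=e^{-12A\Psi_1+\Psi_2/A}.$$
Let $m$ be the maximum of $1$ and the average of the $s$ largest values of $|h_j|/\delta$. By concavity, $\Psi_1\le s\psi(m)\le s\ell m$. For a constant $M_0\ge1$, let
$$\mathcal G=\{h:\ \Psi_2<A_2s\psi(m),\ m\le M_0\}.$$
We claim that, for $L$ and $M_0$ large,
$$\mathbb E[1_{\mathcal E}\Lambda(h)]\le p^{-A_1s}F(h)\ \ (h\notin\mathcal G),\qquad\mathbb E[1_{\mathcal E}\Lambda(h)]\le p^{Cs}F(h)\ \ (\text{all }h).\tag{6}$$

If $\Psi_2\ge A_2s\psi(m)$, then $F\ge p^{A_1s}$, and (6) follows from $\mathbb E\Lambda=1$. Suppose now that $\Psi_2<A_2s\psi(m)$. A coordinate outside the $s$ largest has $|h_j|/\delta\le m$, and hence $|h_j|/\delta\le m\psi_\delta(h_j)/\psi(m)$. Summing separately over $S$, the $s$ largest coordinates, and the rest gives
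$$\|h\|_1\le(A_2+2)sm\delta.\tag{7}$$
If $m\le M_0$, then $F\ge p^{-12AM_0s}$, which gives the second bound in (6). If $m>M_0$, then $\|h\|_2^2\ge sm^2\delta^2$. Apply (4) to $\widehat\Sigma-\kappa I$, with $L-1\ge2(A_2+2)^2/\kappa^2$, to obtain $\|Xh\|_2^2\ge\kappa s\ell m^2/2$. On $\mathcal E$, for $M_0$ large,
$$\log\Lambda\le s\ell\{2(A_2+2)m/\kappa-\kappa m^2/4\}\le-(12A+A_1)s\ell m\le\log F-A_1s\ell .$$
This proves (6).

For every $a$,
$$\int F\,d\pi_a^{\otimes p}\le R_a^{\,p}\prod_{j\in S}J_a(\theta_{0,j}).\tag{8}$$
On $\mathcal I$, the right side is at most $p^{8As}Q(a)$ by Lemmas A.1 and A.2. With (5) and (6), this gives
$$\mathbb E\,\Pi(h\notin\mathcal G,\ \alpha_0\in\mathcal I\mid y)\le2/p+p^{-s}.$$

*Step 3: the bias under (N2).* Let $\mathcal I_0=\{a:1\le p^u\zeta(a)\le2\}\subset\mathcal I$, so that $H(\mathcal I_0)\ge1/5$. Let $a_*\in\mathcal I_0$. Comparing the atoms and densities of $(\alpha_j-a)_+$ shows that
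$$\pi_a\le e^{\zeta(a')}\pi_{a'}\quad\text{whenever }a\ge a'\ge0.\tag{9}$$
If $\zeta(a)<p^{-u-1}$, it follows that $Z(a)\le2Z(a_*)$. Such $a$ have prior probability at most $1/p$, and hence posterior probability at most $10/p$.

Now let $\zeta(a)>sp^{-1-\gamma}$. The quantity $J_a(z)$ is the expectation of a $[0,1]$-valued function of $\alpha_j-a$. A Gaussian change of measure and Hölder's inequality give, for every $r>1$,
$$J_a(z)\le J_{a_*}(z)^{1-1/r}e^{(r-1)(a-a_*)^2/2}.$$
Put $\eta=-\log J_{a_*}(z)$ and choose $r-1=\sqrt{2\eta}/|a-a_*|$. Then
$$J_a(z)\le J_{a_*}(z)\,e^{|a-a_*|\sqrt{2\eta}}.$$
Also $J_{a_*}(z)\ge p^{-12A-1}g_{a_*}(1+|z|/\delta)$, so $\eta\le C(\ell+|z|/\tau_w)$ by Lemma A.1 and (3). Combining these bounds with (1), (6), (8) and Lemmas A.1 and A.2, we obtain
$$\mathbb E[1_{\mathcal E}Z(a)]\le Q(a_*)\exp\{Cs\ell+C|a-a_*|sp^v+p^{1+\gamma}\zeta(a)\}.$$
Here $|a-a_*|\le C\sqrt\ell+\zeta(a)$, $\ u=1+v+2\gamma$, and $p^u\zeta(a)>sp^{v+\gamma}$. The exponent is therefore at most $p^u\zeta(a)/2$. Averaging over $a_*\in\mathcal I_0$ yields
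$$\mathbb E[1_{\mathcal E}Z(a)]\le5\bar Q\,e^{p^u\zeta(a)/2}.$$
Since $p^u\zeta(\alpha_0)$ is standard exponential, (5) bounds the expected posterior probability of these $a$ by
$$2/p+10p^{4s/\kappa}\exp\{-sp^{v+\gamma}/2\}\to0 .$$
Thus the posterior concentrates on $\{\alpha_0\in\mathcal I,\ h\in\mathcal G\}$.

*Step 4: the Dantzig constraint.* Fix any $y$ and $a\in\mathcal I$, and condition on all coordinates except $\theta_j$. Let $z$ be the least squares value of $\theta_j$ given the others, and let $d=|\theta_j-z|/\delta$. Then $|X_j^\top(y-X\theta)|=n\widehat\Sigma_{jj}\delta d$, and the conditional posterior is proportional to $e^{-\widehat\Sigma_{jj}\ell d^2/2}\pi_a(d\theta_j)$. Its normalizing constant is at least $q_a(z)/2$. If $d>48A/\kappa$, then
$$\widehat\Sigma_{jj}\ell d^2/2\ge24A\ell d\ge12A\psi(d)+12A\ell .$$
By Lemma A.2, this event has conditional probability at most $2p^{-12A}J_a(z)/q_a(z)\le2p^{-5A}$. A union bound over $j$ shows that the posterior concentrates on
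$$\|X^\top(y-X\theta)\|_\infty\le48A\kappa^{-2}n\delta .$$

On $\mathcal E$, this gives the first bound in (2). The second follows from (7) on $\mathcal G$. The third follows from (4), since
$$\kappa\|h\|_2^2\le\|h\|_1\|\widehat\Sigma h\|_\infty+\|h\|_1^2/(\kappa s).$$
For the ReLU priors, $\ell\|h\|_0/2\le\Psi_1+\Psi_2\le Cs\ell$ on $\mathcal G$. The constant $M$ does not depend on $L$, so we may enlarge $L$ to ensure $L\ge M+2$. All bounds are uniform over designs satisfying (D1). ∎

### A.3 Proof of Theorem 3.2

**Lemma A.3.** *Let $\widetilde X$ have at most $p$ columns and satisfy $\|\widetilde Xb\|_2^2\ge\kappa n\|b\|_2^2$ for $k$-sparse $b$. Let $y=m+\epsilon$ with $\|\widetilde X^\top m\|_\infty\le cn\delta$. If $c=c(u,\kappa)$ is small enough, then under (N1) or (N2), uniformly in $\widetilde X$, $m$ and $k$,*
$$\mathcal R=\int_{0<\|\theta\|_0\le k}e^{y^\top\widetilde X\theta-\|\widetilde X\theta\|_2^2/2}\,d\Pi\to0\quad\text{in probability}.$$

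*Proof.* A given support of size $i$ has prior probability at most $\mathbb E\,\Phi(-\alpha_0)^i\le i!\,p^{-ui}$. Let $P$ be the projection onto the corresponding columns. The integrand is at most $e^{\|Py\|_2^2/2}$, and $\|Pm\|_2^2\le c^2i\ell/\kappa$. Moreover,
$$\mathbb Ee^{\rho\|Py\|_2^2/2}=(1-\rho)^{-i/2}\exp\{\rho\|Pm\|_2^2/(2-2\rho)\}.$$
There are at most $p^i/i!$ such supports. By subadditivity of $t\mapsto t^\rho$,
$$\mathbb E\mathcal R^\rho\le\sum_{i\ge1}\big\{(1-\rho)^{-1/2}p^{\,1-u\rho+c^2/(\kappa(1-\rho))}\big\}^i .$$
This tends to zero for small $c$, since $u\rho>1$. ∎

For $\theta_0$ as in Theorem 3.2, we have $\kappa\|\theta_0\|_2^2\le c\delta\|\theta_0\|_1$, so $\|\theta_0\|_1\le cs\delta/\kappa$. The left side of (1) is then at most $\sqrt{c\mu/\kappa}$, and hence $\theta_0\in\Theta$. By Theorem 3.1, the posterior concentrates on $\|\theta\|_0\le Ls$. Since $\Pi(\theta=0)\ge1-p^{1-u}$, Lemma A.3 with $\widetilde X=X$ and $m=X\theta_0$ shows that it concentrates on $\theta=0$. For the last claim, take $\theta_0=c\delta b$, where $b$ attains $\omega_{\mathcal N}(\widehat\Sigma,s)$. ∎

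### A.4 Proof of Theorem 3.3

Choose $0<2\beta<\min\{1,v-u+1\}$. Define $a_1$ and $a_2$ by $\zeta(a_1)=p^{\beta-1}$ and $\zeta(a_2)=p^{2\beta-1}$. Both are of order $\sqrt\ell$, and $a_1-a_2\to\infty$.

Given $t_j=(\alpha_j-\alpha_0)_+=t$, the observation $y_j$ has the $N(0,1+t^2)$ density $f_t$. Let $m_a$ be its marginal density given $\alpha_0=a$, and put $Y=p^{2v}$. With probability tending to one, $Y/2\le y_1\le2Y$ and at least $p/2$ indices $j\ge2$ have $|y_j|\le1$. We work on this event.

Let $a\ge a_1$ and $a'\in[a_2,a_2+1]$. Integrating over $t\in[\sqrt Y,\sqrt Y+1]$ gives $m_{a'}(y_1)\ge e^{-4Y}$. For $t\le\sqrt Y/9$, we have $f_t(y_1)\le e^{-5Y}$. For larger $t$, we use $\phi(t+a)\le e^{-t}\phi(t+a')$. Hence
$$m_a(y_1)\le2e^{-p^v/9}m_{a'}(y_1).$$
By (9), $\prod_{j\ge2}m_a(y_j)/m_{a'}(y_j)\le e^{p^{2\beta}}$. Also,
$$H([a_2,a_2+1])=e^{-p^u\zeta(a_2+1)}-e^{-p^u\zeta(a_2)}\ge e^{-p^u\zeta(a_2)}.$$
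It follows that
$$\Pi(\alpha_0\ge a_1\mid y)\le2\exp\{-p^v/9+p^{2\beta}+p^{u-1+2\beta}\}\to0 .$$

Now condition on $\alpha_0=a<a_1$, so that the coordinates are independent under the posterior. The posterior density of $\alpha_j-a$ is proportional to $\phi(t+a)f_{t_+}(y_j)$, and this family is stochastically decreasing in $a$. When $|y_j|\le1$, $f_t(y_j)$ is at most one for all $t$ and is bounded below for $t\le1$. Comparison with $a=a_1$ therefore gives
$$\Pi(t_j\ge1/a_1\mid y,a)\ge c_1a_1^{-1}\phi(a_1+2/a_1)\ge c_1p^{\beta-1}.$$
Given such a $t_j$, the variable $\sqrt n\,\theta_j$ is Gaussian with variance $t_j^2/(1+t_j^2)\ge1/(2a_1^2)$. Its magnitude thus exceeds $1/(3a_1)$ with probability at least $1/2$. The number of null coordinates of this magnitude dominates a binomial variable with mean of order $p^\beta$. Hence $n\|h\|_2^2\ge c_1p^\beta/\ell\ge p^{\beta/2}$ with posterior probability tending to one. ∎

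### A.5 Proof of Theorem 4.1

In the next two lemmas, $\Pi$ is any prior that does not depend on $(X,\epsilon)$, and $r>0$ is nonrandom.

**Lemma A.4.** *Assume (D2), and let $r$ and $\delta$ be below a sufficiently small constant depending on $K$. Then*
$$\mathbb E\,\Pi\big(h^\top\Sigma h\le r^2,\ \|(\widehat\Sigma-\Sigma)h\|_\infty>C(r\delta+r^3)\mid y,X\big)\le2/p .$$

*Proof.* We may assume that $\{h^\top\Sigma h\le r^2\}$ has positive prior mass. Conditioning the prior on this set can only increase the probability in question, so we assume that $\Pi$ is supported on it.

Consider the joint law of the data and a posterior draw $h$. Let $x^{(i)}$ be the $i$th row, and let $\Lambda_i$ be the factor of $\Lambda$ contributed by $(x^{(i)},\epsilon_i)$. Given $h$ and all the other observations, this pair has density proportional to $\Lambda_i(h)/\int\Lambda_i\,d\nu$ with respect to its original law. Here $\nu$ is the posterior based on the other observations. The conditional density of $x^{(i)}$ with respect to its original law is therefore proportional to
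$$\chi(x)=\mathbb E_{\epsilon_i}\Big[\Lambda_i(h)\Big/\int\Lambda_i\,d\nu\Big].$$

Put $t=x^\top h$ and $m_k=\int(x^\top h')^k\,\nu(dh')$. Jensen's inequality gives $\int\Lambda_i\,d\nu\ge e^{\epsilon_im_1-m_2/2}$, so
$$\log\chi\le(t-m_1)^2/2-t^2/2+m_2/2\le2(t^2+m_2).$$
Two further applications give
$$\log\chi\ge\mathbb E_{\epsilon_i}\log\Lambda_i(h)-\log\mathbb E_{\epsilon_i}\!\int\Lambda_i\,d\nu=-t^2/2 .$$

Fix $j$ and a sign, and set
$$f(x,h)=\pm\{x_jt-(\Sigma h)_j\}/r,\qquad W=1+x_j^2+2(t^2+m_2)/r^2 .$$
Then $|f|\le W$ and $|\log\chi|\le r^2W$. Let $\mathbb E_x$ denote expectation under the original law of $x$, with $h$ and $\nu$ fixed. We have $\mathbb E_xf=0$ and $\mathbb E_x\chi\ge e^{-r^2/2}$. By (D2) and the inequalities of Hölder and Jensen, $\mathbb E_xe^{c_1W}\le C$. Hence
$$\begin{aligned}\mathbb E_x[\chi e^{\delta f}]-\mathbb E_x\chi&=\delta\,\mathbb E_x[(\chi-1)f]+\mathbb E_x[\chi(e^{\delta f}-1-\delta f)]\\&\le(\delta r^2+\delta^2)\,\mathbb E_x[W^2e^{(r^2+\delta)W}]\le C(\delta r^2+\delta^2).\end{aligned}$$
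Given $h$ and the other observations, the mean of $e^{\delta f(x^{(i)},h)}$ is thus at most $e^{C(\delta r^2+\delta^2)}$. Removing one factor at a time shows that, under the joint law,
$$\mathbb E\exp\Big\{\delta\sum_if(x^{(i)},h)\Big\}\le e^{Cn(\delta r^2+\delta^2)}.$$
By Markov's inequality, $n^{-1}\sum_if(x^{(i)},h)$ exceeds $Cr^2+(C+2)\delta$ with probability at most $p^{-2}$. A union bound over $j$ and the sign completes the proof. ∎

For the second lemma, fix $j$ and write
$$U=X_j,\qquad X'=X-Ue_j^\top\Sigma,\qquad b=(\Sigma h)_j,\qquad V=X'h,$$
so that $Xh=bU+V$. Let $\mathcal E_j=\{\|U\|_2^2\le2n,\ |U^\top\epsilon|\le2n\delta/\kappa\}$.

**Lemma A.5.** *Assume (D2) and (D3), and let $r\le1$. For a constant $C_1$ depending only on $K$ and $\kappa$,*
$$\mathbb E\big[1_{\mathcal E_j}\Pi\big(\|V\|_2\le r\sqrt n,\ |U^\top V|>C_1rn(\delta+|b|)\mid y,X\big)\big]\le2p^{-2}.$$

*Proof.* We have
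$$\log\Lambda=\{\epsilon^\top V-\|V\|_2^2/2\}+\{bU^\top\epsilon-b^2\|U\|_2^2/2\}-bU^\top V .$$
For $k\ge1$, let $\mathcal B_k=\{h:\|V\|_2\le r\sqrt n,\ (k-1)\delta\le|b|<k\delta\}$, ignoring those sets that have zero prior mass. Let $\nu_k$ be the probability measure proportional to $1_{\mathcal B_k}e^{\epsilon^\top V-\|V\|_2^2/2}\,d\Pi$. It depends only on $(X',\epsilon)$, so it is independent of $U$ by (D3).

On $\mathcal E_j$, the second term in braces is at most $3k^2\ell/\kappa$ in magnitude throughout $\mathcal B_k$. Let $I_k$ be the indicator of $|U^\top V|>C_1krn\delta$. Restricting the posterior denominator to $\mathcal B_k$ and applying Jensen's inequality, we obtain
$$\begin{aligned}\Pi(\mathcal B_k,\ I_k=1\mid y,X)&\le p^{6k^2/\kappa}\,\frac{\int I_ke^{-bU^\top V}d\nu_k}{\int e^{-bU^\top V}d\nu_k}\\&\le p^{6k^2/\kappa}\iint I_k\,e^{U^\top(b'V'-bV)}\,\nu_k(dh)\,\nu_k(dh'),\end{aligned}$$
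where $(b',V')$ corresponds to $h'$.

Now average over $U$. We have $\mathbb E_UI_k\le2p^{-C_1^2k^2/(2K^2)}$ and $\|b'V'-bV\|_2^2\le4k^2\ell$. By the Cauchy–Schwarz inequality, the mean of the last expression is at most
$$\sqrt2\,p^{\,k^2\{6/\kappa+4K^2-C_1^2/(4K^2)\}}\le\sqrt2\,p^{-2k^2}$$
for large $C_1$. Since $k\delta\le\delta+|b|$ on $\mathcal B_k$, summing over $k$ proves the lemma. ∎

We now prove the theorem. The sample second-moment matrix of $n$ independent, centered, isotropic sub-Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{(k+t)/n}$ of the identity in operator norm, with probability at least $1-2e^{-t}$, provided $k+t\le n$ (Vershynin, 2018, Theorem 4.6.1). Apply this after whitening to each set of $\min\{Ls,p\}$ columns, with $t=(Ls+1)\ell$. For large $C_*$, with probability at least $1-2/p$,
$$\tfrac12z^\top\Sigma z\le z^\top\widehat\Sigma z\le2z^\top\Sigma z\quad\text{whenever }\|z\|_0\le Ls .$$
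On this event (D1) holds, so Theorem 3.1 applies conditionally on $X$. From (2) we get $h^\top\widehat\Sigma h\le M^2s\delta^2$. Applying (4) to $\widehat\Sigma-\Sigma/2$ then gives $h^\top\Sigma h\le Cs\delta^2$.

Part (a) follows from (2) and Lemma A.4 with $r=C\sqrt s\,\delta$, which is small when $C_*$ is large.

For (b), we have $|b|\le(h^\top\Sigma h)^{1/2}$ for every $j$. Hence $\|V\|_2\le\|Xh\|_2+|b|\,\|U\|_2\le r\sqrt n$, again with $r=C\sqrt s\,\delta$. Since $(\widehat\Sigma h)_j=\widehat\Sigma_{jj}b+U^\top V/n$, Lemma A.5 and a union bound show that the posterior concentrates on the set where, for every $j$,
$$|b|/2\le M\delta+C_1r(\delta+|b|).$$
Choose $C_*$ so that $C_1r\le1/4$. Then $|b|\le(4M+1)\delta$.

For (c), let $\theta_0$ be $s$-sparse with $\|\Sigma\theta_0\|_\infty\le c\delta/2$. Then $\theta_0^\top\Sigma\theta_0\le Cs\delta^2$. Bernstein's inequality and a union bound give $\|(\widehat\Sigma-\Sigma)\theta_0\|_\infty\le C\sqrt s\,\delta^2\le c\delta/2$ with probability at least $1-2/p$. Theorem 3.2 now applies conditionally on $X$. ∎

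### A.6 Proof of Theorem 4.3

Let $k=\lfloor(s-1)/2\rfloor$, $B=\{2,\dots,k+1\}$ and $B'=\{1\}\cup B$, and let $D$ be the set of remaining indices. Let $d\in\mathbb R^D$ be a unit vector with $k$ entries equal to $k^{-1/2}$. Take independent random signs $x_1,\xi$ and independent standard Gaussian vectors $z,z'$, and set
$$x_B=(1+x_1\xi)z/\sqrt2,\qquad x_D=\xi d+(I-dd^\top)z' .$$
Then (D2) holds with $\Sigma=I$, $K^2=2$ and $\kappa=1/2$. Let $\theta_{0,j}=p^2\delta$ for $j\in B'$. Let $\theta_{0,D}=\eta d$, where $\eta=c\sqrt k\,\delta/3$ and $c$ is from Lemma A.3. Write $\boldsymbol\xi$ for the vector of the $n$ copies of $\xi$, so that $X_D\theta_{0,D}=\eta\boldsymbol\xi$. Let $P_B$ and $P_{B'}$ be the projections onto the corresponding columns.

Let $\widetilde\Pi$ be the posterior obtained by giving $\theta_{B'}$ a flat prior and restricting the prior of $\theta_D$ to $\|\theta_D\|_0\le(M+1)s$. Integrating out $\theta_{B'}$ leaves a regression with design $\widetilde X=(I-P_{B'})X_D$. When (D1) holds, $\widetilde X$ satisfies the eigenvalue condition of Lemma A.3 for $(M+1)s$-sparse vectors, because $L\ge M+2$.

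Given $\boldsymbol\xi$ and $X_{B'}$, each entry of $\widetilde X^\top\boldsymbol\xi$ is Gaussian with mean in $[0,n/\sqrt k]$ and variance at most $n$. With probability tending to one, therefore,
$$\|\widetilde X^\top X\theta_0\|_\infty\le\eta(n/\sqrt k+2n\delta)\le cn\delta .$$
By Lemma A.3, $\widetilde\Pi$ concentrates on $\theta_D=0$. Given $\theta_D=0$,
$$h_{B'}\sim N\big((X_{B'}^\top X_{B'})^{-1}X_{B'}^\top(\eta\boldsymbol\xi+\epsilon),\ (X_{B'}^\top X_{B'})^{-1}\big).\tag{10}$$
In particular, $\|h_{B'}\|_2\le\eta/\sqrt\kappa+O_P(\sqrt{s/n})$.

Both $\widetilde\Pi$ and the original posterior thus concentrate on $\{\|h\|_1\le Cs\delta,\ \|\theta_D\|_0\le(M+1)s\}$. On this set $\theta_j/\delta\ge p^2/2$ for $j\in B'$. By Lemma A.2, the log prior density of $\theta_{B'}$ varies there by at most $Cs(\ell/p^2+\mu)$, which tends to zero because $\mu=\sqrt\ell/p$. The total variation distance between the two posteriors therefore tends to zero in probability.

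From (10),
$$h_1=\eta\,\frac{X_1^\top(I-P_B)\boldsymbol\xi}{X_1^\top(I-P_B)X_1}+O_P(n^{-1/2}),$$
and the denominator lies in $[\kappa n,n]$. The rows of $X_B$ vanish where $x_1\ne\xi$, so $P_B\boldsymbol\xi=P_BX_1$. Given the signs, the range of $X_B$ is a uniformly distributed $k$-dimensional subspace of the coordinate space of the other $n_+=n/2+O_P(\sqrt n)$ rows. Hence $\|P_BX_1\|_2^2/n_+\sim\mathrm{Beta}(k/2,(n_+-k)/2)$, and $\|P_BX_1\|_2^2=k\{1+o_P(1)\}$.

Since $X_1^\top\boldsymbol\xi=O_P(\sqrt n)=o_P(k)$, the numerator equals $-k\{1+o_P(1)\}$. Finally, $\eta k/n$ is of order $s^{3/2}\delta/n$, which dominates $n^{-1/2}$. The posterior therefore concentrates on $|h_1|\ge c's^{3/2}\delta/n$. ∎
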